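# Asymptotically optimal delay in partial fork-join systems with random slowdowns and sublinearly many tasks per job

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ identical servers fed by a Poisson stream of jobs of rate $\lambda n/k$. A job is complete once any $k$ of its coded replicas finish, and each replica is stretched by a random slowdown. We assume that the load without redundancy is below one, and that service times have a finite moment of some order greater than one.

First, we take slowdowns that are exponential and independent of the task sizes. We give an explicit lower bound on the expected delay of all policies, including those that cancel replicas in service. For large $n/k$, a central queue comes within $O(\sqrt{(k/n)\log(n/k)})$ of this bound. The bound is asymptotically attainable if and only if $k=o(n)$. This closes a gap left by Zubeldia (2019), whose results identify the optimal expected delay only for $k=1$ and a discrete set of loads.

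Second, we allow arbitrary slowdown distributions, which may depend on the task size. For $k=o(n)$, the optimal delay is asymptotically the value of a control problem for one job. If also $k\to\infty$, it is asymptotically optimal to start all replicas of a job together. When replicas in service cannot be cancelled, the same holds for $k=1$ and increasing hazard rates, but it can fail for $k=2$.

## 1. Introduction

Suppose that a job made of $k$ equal tasks is submitted to a cluster whose servers slow down unpredictably. With coding, the dispatcher can run more than $k$ **replicas** and keep the first $k$ results. Two standard examples are the following.

(i) **Coded storage.** A file can be rebuilt from any $k$ coded pieces, so extra requests protect a download against slow connections.

(ii) **Distributed estimation.** An iteration needs $k$ independent estimates, so extra computations protect it against slow workers.

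Extra replicas speed up one job but use capacity that other jobs could have used. We want the smallest expected **delay**, measured from the arrival of a job to its $k$-th completion, that a large system can offer.

The difficulty lies in the number of options. A policy can hold a job back, add replicas when the job seems late, abandon replicas, and base these choices on the task size and on the state of every server. A matching lower bound has to cover all of them.

### 1.1. Previous work

The closest work is that of Zubeldia [16], who posed this problem using the slowdown model of Gardner, Harchol-Balter and Scheller-Wolf [6]. For exponential slowdowns of mean $1/\mu$, and with $r^*=1/\lambda-1/\mu$, he proved the lower bound

$$
1+\frac1\mu\sum_{i=1}^k\frac1{kr^*-i+1} \tag{1.1}
$$

for policies that never cancel a replica in service. The expected *service* times of his policies converge to this bound when $kr^*$ is an integer or $k\to\infty$. Assuming $2+\epsilon$ moments, he showed that their *queueing* delays vanish in expectation for $k=1$, and in probability for $k=O(n^\beta)$ with $\beta<1/5$. He left open whether the policies are optimal when $kr^*$ is not an integer. For certain size-dependent slowdowns, he optimized over Block policies, which start all replicas of a job together.

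The tradeoff between delay and server time has also been studied directly. Joshi, Soljanin and Wornell [9] showed the importance of log-concavity of the service time tail. Wang, Joshi and Wornell [13] reduced single-task replication to the choice of a list of start times. Aktaş, Peng and Soljanin [1] and Badita, Parag and Aggarwal [3, 4] evaluated particular families of delayed launches. In [1], delaying coded redundancy was observed to be ineffective for shifted exponential service times.

Replacing a hard capacity constraint by an average one is a familiar device. It is used in [16], and for jobs with a given concave speedup function by Ghanbarian et al. [7] and by Li, Harchol-Balter and Berg [12]. In our problem no speedup function is given, since the value of a replica depends on when it starts and on what has been observed.

Finally, vanishing waiting times are known for parallel and multiserver jobs with exponential service [8, 14, 15]. The analysis in [16] uses the multiserver queue bounds of Li and Goldberg [11], which need $2+\epsilon$ moments.

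### 1.2. Our contribution

Assume that the load without redundancy is below one and that service times have $1+\epsilon$ moments.

1. For exponential slowdowns, we determine the asymptotically optimal expected delay at every such load and for every sequence $k=o(n)$. Our lower bound is strictly larger than (1.1) whenever $kr^*$ is not an integer, and it allows cancellations in service. The upper bound includes the expected queueing delay and has an explicit rate. The range $k=o(n)$ cannot be enlarged, and the exponent $1/2$ in the rate cannot be improved in general.

2. For arbitrary size-dependent slowdowns and $k=o(n)$, we characterize the asymptotic optimum over all policies. When $k\to\infty$, we show that Block policies attain it. Without cancellations in service, and under increasing hazard rates, they also attain it for $k=1$ but not always for $k=2$.

### 1.3. Outline of the paper

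Section 2 sets up the model. Sections 3 and 4 state the results for exponential and general slowdowns, respectively. Section 5 lists open questions. The longer proofs are in the appendices.

## 2. Modeling assumptions and performance metrics

We use the model of [16]. There are $n$ non-preemptive servers with FIFO queues. Jobs have $k=k_n\le n$ tasks each, and their arrivals are Poisson with rate $\Lambda=\lambda n/k$. The tasks of a job have a common size $X>0$, with $\mathbb E[X]=1$. The $l$-th replica of the job to enter service needs time $V_l=X(1+S_l)$, where $S_l\ge0$ is its slowdown. At the $k$-th completion, the job and its other replicas leave.

**Assumption 2.1.** The vectors $(X,S_1,S_2,\dots)$ are i.i.d. across jobs and independent of the arrival times. Given $X$, the slowdowns are i.i.d. These distributions do not depend on $n$ or $k$.

We write $V$ for a generic service time, $G_x(a)=\mathbb P(V\le a\mid X=x)$, and $v(x)=\mathbb E[V\mid X=x]$.

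### 2.1. Admissible control policies

The state records the sizes and ages of the jobs present, and the positions, elapsed service times and completion times of their replicas. It also includes any memory that the policy keeps. Slowdowns are observed only through completions.

A policy is **admissible** if it creates, routes and cancels replicas using only this state and independent randomization. It must take finitely many actions in bounded time. As in [16], a job may wait before any of its replicas is created.

A **late cancellation** is the removal of a replica in service before its job is complete. These are forbidden in [16]. Unless stated otherwise, each result below holds both when they are allowed and when they are forbidden. A **Block policy** makes no late cancellations, and all the replicas that it serves for a given job start at the same instant.

### 2.2. Stability and performance metric

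An admissible policy is **stable** if its state process has an invariant probability measure under which all jobs leave in finite time. If there are several such measures, we regard the choice of one as part of the policy. Let $W$ be the steady-state delay of a typical job, and set

$$
W^*_{n,k}=\inf\{\mathbb E[W]:\text{ stable admissible policies}\}.
$$

### 2.3. Single-job rules

A **rule** serves one job, present at time $0$, on an unlimited pool of servers. It starts replicas, and cancels them if this is allowed, using the task size, the completions seen so far, and an independent random seed. It must finish the job in finite time after finitely many starts. The number of replicas simultaneously in service must have a deterministic bound, called the **width** of the rule.

We denote by $D$ the completion time under a rule, and by $C$ its **cost**, which is the total server time used. A **Block rule** starts $r\ge k$ replicas at time $0$, with $r$ determined by the size and the seed, and does nothing else. The **plain rule** is the Block rule with $r=k$.

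The next lemma is a form of the infinite-server relaxation of [16].

**Lemma 2.1.** *Under a stable admissible policy, the size, delay and cost of a typical job are distributed as $(X,D,C)$ under some rule. This rule makes no late cancellations if the policy makes none. If $p_0$ is the stationary probability that the system is empty, then*

$$
\lambda\,\mathbb E[C]\le k(1-p_0). \tag{2.1}
$$

*Proof.* Tag an arriving job. Let the seed consist of the state just before its arrival, the later arrival times, the sizes and slowdowns of all other jobs, and the randomization of the policy. This seed is independent of the size and slowdowns of the tagged job. Given the seed, the treatment of that job is determined by its own observed history. It is therefore a rule of width at most $n$. By Little's law, the mean number of busy servers is $\Lambda\mathbb E[C]$, and this is at most $n(1-p_0)$. ∎

## 3. Independent exponential slowdowns

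We begin with the case in which the optimal delay has a closed form.

**Assumption 3.1.** The slowdowns are exponential with mean $1/\mu$ and independent of $X$, and

$$
r^*=\frac1\lambda-\frac1\mu>1 .
$$

The last inequality is the stability condition of [16, Theorem 3.1].

### 3.1. Delay lower bound

For integers $r\ge k$, let

$$
H_k(r)=\sum_{i=1}^k\frac1{r-i+1}.
$$

Extend $H_k$ to $[k,\infty)$ by **linear interpolation**. The extension is convex and decreasing. Define

$$
L_k=1+\frac{H_k(kr^*)}{\mu}.
$$

**Theorem 3.1.** *Under Assumption 3.1, for all $k\le n$, every stable admissible policy satisfies $\mathbb E[W]\ge L_k$, even if it makes late cancellations.*

See Appendix B for the proof.

**Remark 3.1.** By strict convexity, $L_k$ exceeds (1.1) unless $kr^*$ is an integer. For example, if $k=1$ and $r^*=3/2$, the bound rises from $1+2/(3\mu)$ to $1+3/(4\mu)$. Moreover, $L_k$ is exactly the limiting expected service time in [16, Theorems 3.4 and 3.5(i)]. In particular, for $k=1$ and under the moment assumption of that paper, its FREC policy is asymptotically optimal at every load in the stability region.

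### 3.2. Asymptotically optimal policies

**Intuition behind the policy.** A Block rule that rounds $kr^*$ randomly to a neighboring integer has expected delay $L_k$, but it uses the entire capacity. Following [16], we lower the mean number of replicas slightly. We then keep all servers in one pool and let jobs wait at the dispatcher.

**Description of the policy.** Fix a Block rule of width $R\le n$.

- **Central Queue (CQ).** Jobs wait in one line, in order of arrival. Whenever at least $R$ servers are idle, the first waiting job draws its number of replicas from the rule and starts them on idle servers.

This is a Block policy that needs no memory, so it is also admissible in the sense of [16].

**Main results.** The following estimate holds for arbitrary slowdowns and any arrival rate $\Lambda$.

**Lemma 3.2.** *Let $\epsilon\in(0,1]$ and $K\ge1$. There is $m_0=m_0(K,\epsilon)$ with the following property. For a Block rule of width $R$, put*

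$$
m=\frac nR,\qquad \delta=\sqrt{\frac{200\log m}{\epsilon m}} .
$$

*Suppose that $m\ge m_0$ and*

$$
\Lambda\le Km,\qquad \Lambda\,\mathbb E[D^{1+\epsilon}]\le Km,\qquad \Lambda\,\mathbb E[C]\le(1-\delta)n .
$$

*Then the CQ policy is stable, its invariant probability measure is unique, and $\mathbb E[W]\le\mathbb E[D]+1/m$.*

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $\mathbb E[X^{1+\epsilon}]<\infty$ for some $\epsilon>0$. There is a constant $c$, independent of $n$ and $k$, such that whenever $n/k\ge c$, a CQ policy satisfies*

$$
L_k\le W^*_{n,k}\le\mathbb E[W]\le L_k+c\sqrt{\frac kn\log\frac nk}.
$$

Both results are proved in Appendix C. The next theorem shows how little room they leave.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3:*

*(i) $W^*_{n,k_n}-L_{k_n}\to0$ if and only if $k_n=o(n)$.*

*(ii) If $k=1$, $X\equiv1$, and $r^*$ is an integer, then $W^*_{n,1}\ge L_1+c'/\sqrt n$ for some $c'>0$ and all large $n$.*

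See Appendix D for the proof.

### 3.3. Main takeaways

With exponential slowdowns and $k=o(n)$, nothing is gained in the limit by staggering replicas, cancelling them in service, or looking at task sizes. The integrality of the number of replicas has a real cost, which is the difference between $L_k$ and (1.1).

## 4. General size-based slowdowns

We now drop all assumptions on the shape of the distributions $G_x$.

**Assumption 4.1.** We have $\lambda\mathbb E[V]<1$, and $\mathbb E[V^{1+\epsilon}]<\infty$ for some $\epsilon\in(0,1]$.

### 4.1. Delay lower bound and its attainability

Consider the single-job problem

$$
\ell_k=\inf\{\mathbb E[D]:\text{ rules with }\lambda\mathbb E[C]\le k\}. \tag{4.1}
$$

Here rules may make late cancellations exactly when policies may. The plain rule is strictly feasible, so $\ell_k$ is finite. Under Assumption 3.1 we have $\ell_k=L_k$, as shown in Appendix B.

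**Theorem 4.1.** *Under Assumption 4.1, $W^*_{n,k}\ge\ell_k$ for all $k\le n$. If $k_n=o(n)$, then $W^*_{n,k_n}-\ell_{k_n}\to0$.*

See Appendix E for the proof. For bounded $k_n$, the policy constructed there uses memory beyond the contents of the queues.

### 4.2. Asymptotically optimal Block policies

For large $k$, problem (4.1) becomes static. Whenever $G_x(a)>0$, let

$$
\Gamma_x(a)=\frac{\mathbb E[\min(V,a)\mid X=x]}{G_x(a)} .
$$

This is the server time spent per completion when replicas run for at most $a$ time units. A **deadline** is an integrable random variable $T$, determined by $X$ and an independent seed, such that $G_X(T)$ is bounded away from zero. Set

$$
\ell_\infty=\inf\{\mathbb E[T]:\text{ deadlines with }\lambda\mathbb E[\Gamma_X(T)]<1\}. \tag{4.2}
$$

**Theorem 4.2.** *Under Assumption 4.1:*

*(i) $\ell_k\to\ell_\infty$ as $k\to\infty$.*

*(ii) If $k_n\to\infty$ and $k_n=o(n)$, there are CQ policies with $\mathbb E[W]\to\ell_\infty$. They are therefore asymptotically optimal among all admissible policies.*

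*(iii) If every $G_x$ is continuous and $\liminf k_n/n>0$, then $\liminf W^*_{n,k_n}>\ell_\infty$.*

See Appendix F for the proof. For small $k$ the answer depends on the distribution. We say that $G_x$ has **increasing hazard rate** if $1-G_x$ is log-concave.

**Theorem 4.3.** *Suppose that late cancellations are forbidden.*

*(i) If $k=1$, Assumption 4.1 holds, and every $G_x$ has increasing hazard rate, there are CQ policies with $\mathbb E[W]\to\ell_1$.*

*(ii) For $k=2$, there is an instance satisfying Assumption 4.1, with $X\equiv1$ and increasing hazard rate, in which every stable Block policy has $\mathbb E[W]\ge\ell_2+c$. Here $c>0$ does not depend on $n$.*

See Appendix G for the proof.

### 4.3. Main takeaways

When $k\to\infty$ and $k=o(n)$, a dispatcher only needs to choose a deadline $T$ and start slightly more than $k/G_X(T)$ replicas. For a fixed small $k$, early completions can carry useful information. By Theorems 4.1 and 4.3(ii), ignoring that information can cause a loss that persists as $n\to\infty$.

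## 5. Conclusions and future work

Under Assumption 4.1, the optimal delay for $k=o(n)$ is asymptotically that of one job with a budget on its expected cost. We solved this problem for exponential slowdowns and reduced it to a static problem for large $k$. The following questions remain.

(i) What is the optimal delay when $k$ is proportional to $n$?

(ii) What is the exact order of $W^*_{n,k}-L_k$, especially when $kr^*$ is not an integer?

(iii) Do the DQ and Join-Idle-Queue policies discussed in [16] also attain $L_k$ in expectation? Our upper bound uses a different policy and does not settle this.

## Appendix A. Standard tools

We use Little's law, Campbell's formula and stochastic intensities as in [2], and the Mecke formula as in [10].

Let $Z$ be the sum of a function with values in $[0,b]$ over the points of a marked Poisson process, with $\mathbb E Z<\infty$. Its variance is the integral of the squared function against the intensity. If this variance is at most $\sigma^2$, the Laplace functional gives

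$$
\log\mathbb E e^{s(Z-\mathbb EZ)}\le\sigma^2(e^{sb}-1-sb)/b^2,\qquad s\ge0.
$$

The Bernstein and Bennett bounds [5, Chapter 2] follow:

$$
\mathbb P(Z\ge\mathbb EZ+y)\le\min\left\{\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big),\ \Big(\frac{e\sigma^2}{by}\Big)^{y/b}\right\}. \tag{A.1}
$$

Under a Block rule, at least $r-k+1$ of the service times are at least $D$. Hence $D\le(V_1+\dots+V_r)/(r-k+1)$. If $r/(r-k+1)\le\beta$ always, Jensen's inequality gives

$$
\mathbb E[D^{1+\epsilon}]\le\beta^{1+\epsilon}\,\mathbb E[V^{1+\epsilon}]. \tag{A.2}
$$

## Appendix B. Proof of Theorem 3.1

By Lemma 2.1, it suffices to show that $\mathbb E[D]\ge L_k$ for every rule with $\lambda\mathbb E[C]\le k$. Write $\mathbb E_x$ for expectation given $X=x$.

Call a replica **warm** once it has been served for $x$ time units. Let $U$ be the number of replicas that ever become warm; these are the "useful" replicas of [16]. Let $N(t)$ be the number of warm replicas in service just before time $t$, and let $N_i$ be its value at the $i$-th completion. The $i-1$ replicas that finished earlier were warm, so

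$$
1\le N_i\le U-i+1 .
$$

By memorylessness, completions occur one at a time, with intensity $\mu N(t)/x$. Thus, for every $f\ge0$,

$$
\mathbb E_x\int_0^D f(N(t))N(t)\,dt=\frac x\mu\,\mathbb E_x\sum_{i=1}^kf(N_i). \tag{B.1}
$$

Each warm replica has already used $x$ units of server time, so $C\ge xU+\int_0^DN(t)\,dt$. Taking $f=1$ gives

$$
\mathbb E_x[C]\ge x\Big(\mathbb E_x[U]+\frac k\mu\Big). \tag{B.2}
$$

No replica is warm before time $x$, so $D\ge x+\int_0^D\mathbf 1\{N(t)>0\}\,dt$. Taking $f(j)=1/j$ for $j\geq 1$ gives

$$
\mathbb E_x[D]\ge x+\frac x\mu\,\mathbb E_x\sum_{i=1}^k\frac1{N_i}\ge x\Big(1+\frac{\mathbb E_x[H_k(U)]}\mu\Big). \tag{B.3}
$$

The last step is valid for the interpolated function because $U$ is an integer.

By (B.2) and the cost constraint, $\mathbb E[XU]\le kr^*$. Since $\mathbb E[X]=1$, we may apply Jensen's inequality under the probability measure $X\,d\mathbb P$. This yields

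$$
\mathbb E[D]\ge1+\frac{\mathbb E[XH_k(U)]}\mu\ge1+\frac{H_k(\mathbb E[XU])}\mu\ge L_k .\qquad ∎
$$

For a Block rule, (B.2) and (B.3) are equalities with $U=r$. Suppose that $r$ is the unbiased rounding of a number $k\rho\ge k$ to a neighboring integer, drawn independently of $X$. Then

$$
\mathbb E[C]=k\Big(\rho+\frac1\mu\Big),\qquad \mathbb E[D]=1+\frac{H_k(k\rho)}\mu. \tag{B.4}
$$

The choice $\rho=r^*$ shows that $\ell_k=L_k$.

## Appendix C. Proofs of Lemma 3.2 and Theorem 3.3

### C.1. A pathwise bound on the waiting time

Put $\eta=\delta/4$ and $M_0=\lceil m^{8/\epsilon}\rceil$. Choose $m_0$ so that $m\ge m_0$ implies

$$
\delta\le1,\qquad \eta m\ge16/\epsilon,\qquad m\ge24K .
$$

Let $(t_i)$ be the Poisson arrival times on the whole real line. Mark job $i$ with the durations $B_{il}$ for which its replicas occupy their servers once it starts. These marks are i.i.d. across jobs and do not depend on waiting times. We have $D_i=\max_lB_{il}$ and $C_i=\sum_lB_{il}\le RD_i$.

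For a time $t$ and an integer $M\ge M_0$, write $a_i=t-t_i$ and define

$$
Y(t)=\frac1R\sum_{t_i<t}\sum_l\mathbf 1\{B_{il}\ge(1-\eta)a_i\},
$$

$$
Z_M(t)=\sum_{t_i<t}\left[\min\Big(1,\frac{C_i}{RM}\Big)\mathbf 1\{a_i\le M+1\}+\mathbf 1\Big\{D_i>\eta M,\ a_i\le\frac{3D_i}\eta\Big\}\right].
$$

Start the system empty at a time $-\tau$, and insert an additional job at time $0$. Let $w_i$ denote waiting times, with $w_0$ that of the inserted job. Suppose that $w_0>0$.

Among the jobs arriving in $[-\tau,0]$, let job $*$ maximize $w_i+\eta t_i$. Let $s_*=t_*+w_*$ be its start time, and now take $a_i=t_*-t_i$. Maximality and $\eta\ge1/m$ give

$$
w_*\ge w_0,\qquad |t_*|\le mw_*,\qquad t_i+w_i\le s_*-(1-\eta)a_i\quad\text{for }-\tau\le t_i<t_*. \tag{C.1}
$$

Just before $s_*$, more than $n-R$ replicas of earlier jobs are in service. By (C.1), each has $B_{il}\ge(1-\eta)a_i$. Hence

$$
Y(t_*)>m-1. \tag{C.2}
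$$

Next, let $u\le t_*$ be the left endpoint of the maximal interval that contains $[t_*,s_*)$ and on which the line is nonempty. Put $M=\lfloor s_*-u\rfloor$, so that $w_*<M+1$, and suppose that $M\ge M_0$. During $[u,u+M]$ the servers do at least $(n-R)M$ units of work, all for jobs that precede job $*$. These jobs are of three kinds.

- A job that arrived in $[u,t_*)$ has $a_i\le M+1$ and receives at most $\min(C_i,RM)$ units.
- Jobs that arrived before $u$ have started by time $u$. Those with $D_i\le\eta M$ are gone by $u+\eta M$, so together they receive at most $n\eta M$ units.
- Any other job receives at most $RM$ units. If it receives any, (C.1) gives $(1-\eta)a_i\le D_i+2M\le(1+2/\eta)D_i$. Since $\eta\le1/4$, this implies $a_i\le3D_i/\eta$.

Summing and dividing by $RM$, we find

$$
Z_M(t_*)\ge m-1-\eta m\ge(1-2\eta)m. \tag{C.3}
$$

We use (C.2) when $M<M_0$, and (C.3) otherwise. Together with (C.1), they show that $w_0\le\bar w$, where

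$$
\bar w=M_0\!\!\sum_{t_j\in[-mM_0,0]}\!\!\mathbf 1\{Y(t_j)>m-1\}+\sum_{M\ge M_0}(M+1)\!\!\sum_{t_j\in[-m(M+1),0]}\!\!\mathbf 1\{Z_M(t_j)\ge(1-2\eta)m\}.
$$

The sums include the inserted job. The variable $\bar w$ does not depend on $\tau$.

### C.2. Expectation of the bound

Fix $t$. Each job contributes at most $1$ to $Y(t)$, and

$$
\mathbb E[Y(t)]=\frac{\Lambda\mathbb E[C]}{R(1-\eta)}\le(1-3\eta)m .
$$

Applying (A.1) with $b=1$, $\sigma^2=m$ and $y=2\eta m$ gives

$$
\mathbb P(Y(t)>m-1)\le e^{-\delta^2m/10}=m^{-20/\epsilon}.
$$

The first terms in $Z_M(t)$ have total mean at most $(1+1/M)(1-4\eta)m\le(1-4\eta)m+1$. Each is at most $\min(1,D_i/M)$, so the sum of their squares has mean at most

$$
\Lambda(M+1)\,\mathbb E[(D/M)^{1+\epsilon}]\le2KmM^{-\epsilon}.
$$

The second terms are indicators, with total mean

$$
\frac{3\Lambda}\eta\,\mathbb E[D;\,D>\eta M]\le3Km\,\eta^{-1-\epsilon}M^{-\epsilon}\le3Km^3M^{-\epsilon}\le1 .
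$$

Since $M^{\epsilon/2}\ge m^4$, it follows that

$$
\mathbb E[Z_M(t)]\le(1-3\eta)m,\qquad \operatorname{Var}Z_M(t)\le10Km^3M^{-\epsilon}\le M^{-\epsilon/2}.
$$

The second bound in (A.1), with $b=2$ and $y=\eta m$, now gives

$$
\mathbb P\big(Z_M(t)\ge(1-2\eta)m\big)\le M^{-\epsilon\eta m/4}\le M^{-4}.
$$

An interval $[-mM,0]$ contains on average $1+\Lambda mM\le2Km^2M$ jobs. By the Mecke formula,

$$
\mathbb E[\bar w]\le2Km^2M_0^2\,m^{-20/\epsilon}+2Km^2\sum_{M\ge M_0}\frac{(M+1)^2}{M^4}\le\frac{24K}{m^2}\le\frac1m .
$$

### C.3. Stability

In a system started empty, the delay of a job arriving at any given time is stochastically at most $\bar w+D$. The expected number of jobs that arrive by time $t$ and are still present at $t+z$ is therefore at most $\Lambda\mathbb E[(\bar w+D-z)^+]$. Fix $z$ so that this is at most $1/2$. Then, for every $t$, the system is empty at time $t+z$ with probability at least $e^{-\Lambda z}/2$.

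The system regenerates when it empties, so its regeneration cycles have finite mean. This gives an invariant probability measure. The renewal-reward theorem and Fatou's lemma bound its mean waiting time by $\mathbb E[\bar w]\le1/m$.

For uniqueness, take any other initial state, and let $z'$ be the time at which the initial jobs have all left. By induction, every later job starts at most $z'$ later than in the initially empty system. That system almost surely has an empty period longer than $z'$, during which the other system also empties. This proves Lemma 3.2. ∎

### C.4. Proof of Theorem 3.3

We may assume that $\epsilon\le1$. Take $R=\lceil kr^*\rceil\le k(r^*+1)$, and let $m$ and $\delta$ be as in Lemma 3.2. Put $\rho=r^*-\delta/\lambda$. For large $n/k$, we have $\rho-1\ge(r^*-1)/2$.

Use the rule in (B.4), so that $\Lambda\mathbb E[C]=(1-\delta)n$. Every integer $r\ge\lfloor k\rho\rfloor$ satisfies $r-k+1\ge k(r^*-1)/2$. Thus (A.2) bounds $\mathbb E[D^{1+\epsilon}]$ uniformly in $n$ and $k$. Also $\Lambda\le\lambda(r^*+1)m$, so Lemma 3.2 applies with a fixed $K$.

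Finally, $H_k(r)-H_k(r+1)\le1/(r-k+1)$. Hence

$$
\mathbb E[W]\le L_k+\frac{2\delta}{\lambda\mu(r^*-1)}+\frac1m .
$$

Since $m$ is within a constant factor of $n/k$, this proves the theorem. ∎

## Appendix D. Proof of Theorem 3.4

**Part (i).** Sufficiency follows from Theorem 3.3. If $k_n\ne o(n)$, pass to a subsequence on which $k_n/n$ is bounded away from zero. Then apply Theorem 4.2(i) and (iii), together with $\ell_k=L_k$. The proof of that theorem holds along subsequences and does not use the present result.

**Part (ii).** Write $r=r^*$. Take a stable policy with $g=\mathbb E[W]-L_1<\infty$. Implicit constants below depend only on $\lambda$ and $\mu$. We use the notation of Appendix B for a typical job, and put $I=\int_1^W\mathbf 1\{N(t)=0\}\,dt$.

By (B.1), $\mathbb E[W]=1+\mathbb E[I]+\mathbb E[1/N_1]/\mu$. We also have $\mathbb E[N_1]\le\mathbb E[U]\le r$, and

$$
\frac1j=\frac1r-\frac{j-r}{r^2}+\frac{(j-r)^2}{jr^2}.
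$$

Therefore $\mathbb E[I]$ and $\mathbb E[(N_1-r)^2/N_1]$ are $O(g)$. Since $N_1-r$ is an integer, another use of (B.1) gives

$$
\mathbb E[(r-N_1)^+]=O(g),\qquad \mathbb E\int_1^W|N(t)-r|\,dt=r\mathbb E[I]+\frac1\mu\mathbb E\frac{|N_1-r|}{N_1}=O(g). \tag{D.1}
$$

In the stationary system, let $Q(t)$ be the number of jobs, $\bar N(t)$ the total number of warm replicas in service, and $A(s,t]$ the number of arrivals in $(s,t]$. Let $\mathcal E(t)$ be the sum of $|N-r|$ over the jobs present whose age is at least $1$. By Campbell's formula and (D.1), $\mathbb E[\mathcal E(t)]=O(ng)$. No job leaves before age $1$, so almost surely

$$
\big|\bar N(t)-r\big(Q(t)-A(t-1,t]\big)\big|\le\mathcal E(t). \tag{D.2}
$$

A replica that is warm and in service at some time in $(0,1]$ was already in service at time $0$. For each job present at time $0$, count its warm replicas at its departure or at time $1$, whichever is first. This gives

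$$
rQ(0)\le n+\mathcal E(1)+\sum_{\text{jobs leaving in }(0,1]}(r-N_1)^+ .
$$

Hence $\mathbb E[(rQ(0)-n)^+]=O(ng)$. Little's law gives $r\mathbb E[Q(0)]\ge r\Lambda L_1=n$, so also $\mathbb E|rQ(0)-n|=O(ng)$. Combining this with (D.2) and the identity $\mu(n-r\Lambda)=\Lambda$, we obtain

$$
\mathbb E|\mu\bar N(t)-\Lambda|\le O(ng)+\mu r\sqrt\Lambda .
$$

Fix $t=(2\mu r)^{-2}$, and let $\chi$ be the sign of $A(0,t]-\Lambda t$. Future arrivals are independent of the slowdowns, so departures still have intensity $\mu\bar N$ when we condition on these arrivals. Therefore

$$
\begin{aligned}
\mathbb E|A(0,t]-\Lambda t|&=\mathbb E\big[\chi\,(Q(t)-Q(0))\big]+\mathbb E\Big[\chi\int_0^t(\mu\bar N(s)-\Lambda)\,ds\Big]\\
&\le O(ng)+\tfrac12\sqrt{\Lambda t}.
\end{aligned}
$$

The left side is asymptotic to $\sqrt{2\Lambda t/\pi}$, and $\sqrt{2/\pi}>1/2$. Thus $g\ge c'/\sqrt n$ for all large $n$. ∎

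## Appendix E. Proof of Theorem 4.1

The lower bound is Lemma 2.1. For the limit, by passing to subsequences we may assume that $k_n\to\infty$ or that $k_n=k$ is constant. The first case follows from Theorem 4.2, so we treat the second.

### E.1. The policy

Fix $\gamma>0$. Mixing a nearly optimal rule with the plain rule gives a rule $\sigma$, of some width $R$, and a number $\zeta>0$ such that

$$
\mathbb E[D]\le\ell_k+\gamma,\qquad \lambda\mathbb E[C]\le(1-4\zeta)k .
$$

Call a job **large** if $v(X)>b$. Choose $b$ so that not all jobs are large and $\mathbb E[V;\,v(X)>b]\le\min\{\zeta/(4\lambda),\gamma/k\}$. Serve the large jobs on $\lfloor\zeta n\rfloor$ servers, using CQ with the plain rule. By Lemma 3.2, they contribute at most $\gamma+o(1)$ to the expected delay.

The other jobs use a main pool of $\lceil(1-2\zeta)n\rceil$ servers and two reserves of $k+1$ servers each. A reserve serves one job at a time, by starting $k+1$ new replicas. For a job of size $x$, this takes longer than $t$ with probability at most

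$$
\binom{k+1}2(1-G_x(t))^2\le\binom{k+1}2\frac bt\,(1-G_x(t)).
$$

The time taken thus has second moment at most $k(k+1)b^2$.

The main pool alternates between two kinds of period.

- An **open period** starts with the pool empty. Each arrival is served in the pool by $\sigma$, with a fresh seed. The period ends after $n^7$ time units. It ends early if the pool lacks a requested server or holds $n^2$ jobs.
- In the **closed period** that follows, nothing new starts in the pool, and its running replicas continue. The first reserve finishes the interrupted jobs one by one, and the period ends when they have all left. Jobs arriving meanwhile join an overflow line, which the second reserve serves in order of arrival at all times.

This policy makes late cancellations only if $\sigma$ does. The cycles of the main pool are i.i.d.

### E.2. Open periods rarely end early

Let $u(a)$ be the number of replicas in service at age $a$ under $\sigma$, with $u(a)=0$ for $a<0$. Let $u_h(a)=\sup_{[a,a+h]}u$. Since $u$ is a step function and $\int u_h\le R(D+h)$, dominated convergence gives an $h>0$ with $\lambda\mathbb E\int u_h\le(1-3\zeta)k$.

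With unlimited servers, the peak demand in an interval of length $h$ is bounded by a Poisson sum with terms at most $R$ and mean at most $(1-3\zeta)n$. By (A.1), it exceeds the size of the pool with probability $e^{-\Omega(n)}$. The number of jobs present during that interval is Poisson with mean $O(n)$. A union bound over $O(n^7)$ intervals shows that, for large $n$, an open period ends early with probability at most $1/2$.

### E.3. The additional delay

Start the system empty. Let $\Delta_i$ be the length of the $i$-th closed period. Let $J_i$ be the number of overflow arrivals during it, and $Z_i$ the total time they need at the second reserve. Let $Y_i$ be the backlog of that reserve when the period starts.

At most $n^2$ jobs are interrupted, and $\Delta_i$ is independent of the new arrivals. So, conditionally on the past and on $Y_i$, the second moment of $\Delta_i$ is $O(n^4)$, and those of $J_i$ and $Z_i$ are $O(n^6)$. Moreover,

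$$
Y_{i+1}\le(Y_i+\xi_i)^+,\qquad \xi_i=Z_i-n^4\,\mathbf 1\{\text{the next open period does not end early}\}.
$$

For large $n$, the conditional mean of $\xi_i$ is at most $-n^4/4$, and its conditional second moment is at most $2n^8$. Hence

$$
\mathbb E[Y_{i+1}^2]\le\mathbb E[Y_i^2]-\tfrac12n^4\,\mathbb E[Y_i]+2n^8 .
$$

Since $Y_1=0$, the averages of $\mathbb E[Y_1],\dots,\mathbb E[Y_i]$ are at most $4n^4$.

By Markov's inequality, the events $\{Y_i+Z_i\le n^7\}$ have average probability at least $1/2$. If such an event is followed by an open period without arrivals, the pool and both reserves return to their initial state. These regenerations therefore have positive frequency, and the policy is stable.

The total delay added by cycle $i$, beyond the delays under $\sigma$, is at most $n^2\Delta_i+J_i(Y_i+Z_i)$. Its expectation, averaged over cycles, is $O(n^7)$. A cycle has $\Omega(n^8)$ arrivals on average. The renewal-reward theorem and Fatou's lemma therefore bound the additional delay per job by $O(1/n)$.

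We conclude that $\limsup_n W^*_{n,k}\le\ell_k+2\gamma$, and $\gamma$ was arbitrary. ∎

## Appendix F. Proof of Theorem 4.2

### F.1. The dual of the deadline problem

For $\theta\ge0$, let

$$
\phi_\theta(x)=\inf_{a:\,G_x(a)>0}\{a+\theta\,\Gamma_x(a)\}.
$$

The choice $a=2v(x)$ shows that $\phi_\theta(x)\le2(1+\theta)v(x)$. By right-continuity, the infimum may be taken over rational $a$.

Enumerate the rationals. For $j\ge2$, choose the best value among $2v(x)$ and those of the first $j$ rationals that satisfy $G_x(a)\ge1/j$. These choices are deadlines, so dominated convergence gives

$$
\inf_T\mathbb E[T+\theta\Gamma_X(T)]=\mathbb E[\phi_\theta(X)].
$$

The pairs $(\mathbb E[T],\mathbb E[\Gamma_X(T)])$ form a convex set, because deadlines can be mixed. For large $t$, the deadline $T=tv(X)$ is strictly feasible in (4.2), since $\Gamma_X(T)\le v(X)/(1-1/t)$. By Lagrange duality there is $\theta\ge0$, fixed from now on, such that

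$$
\mathbb E[\phi_\theta(X)]=\ell_\infty+\theta/\lambda. \tag{F.1}
$$

### F.2. A lower bound for adaptive rules

**Lemma F.1.** *For any sequence of rules indexed by $k$, with or without late cancellations,*

$$
\mathbb E\big[(\phi_\theta(X)-D-\theta C/k)^+\big]\to0\qquad\text{as }k\to\infty .
$$

*Proof.* By dominated convergence, we may condition on $X=x$. Write $\phi=\phi_\theta(x)$. If $\theta=0$, then $\phi$ is the essential infimum of $V$, so $D\ge\phi$. Assume that $\theta>0$. We only need to consider the event $\{D+\theta C/k\le\phi\}$. Below, $o_P(1)$ denotes a term that tends to zero in probability on this event.

Fix $h>0$. Let $a_j=x+jh$ and $g_j=\mathbb P(V\ge a_j\mid X=x)$, so that $g_0=1$. Let $n_j$ be the number of replicas that are served for at least $a_j$ time units. Let $f_j$ be the number of those with $V_l<a_{j+1}$. Only the finitely many $j$ with $a_j\le\phi$ and $g_j>0$ matter. For these, we claim that

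$$
\frac{f_j}k=\frac{n_j}k\Big(1-\frac{g_{j+1}}{g_j}\Big)+o_P(1). \tag{F.2}
$$

To see this, let $I_l$ indicate that the $l$-th replica started is served for at least $a_j$ time units. Fix the seed and all service times except $V_l$. On $\{V_l\ge a_j\}$, the indicators $I_1,\dots,I_l$ do not depend on the value of $V_l$, because they are determined before a completion of replica $l$ can be observed. Thus the variables

$$
I_l\big(\mathbf 1\{V_l<a_{j+1}\}-1+g_{j+1}/g_j\big),\qquad l\ge1,
$$

are martingale differences bounded in absolute value by $I_l$. On our event, $n_j\le C/x\le k\phi/(\theta x)$. The martingale stopped when $\sum_l I_l$ first exceeds this number has variance $O(k)$. This proves (F.2).

Let $J$ be the last index with $n_J>0$, so that $a_J\le D$. Put $y_j=n_j/(kg_j)$ for $j\le J$, put $y_{J+1}=0$, and let $z_j=y_j-y_{j+1}$. Since $n_{j+1}\le n_j-f_j$, (F.2) gives $z_j\ge-o_P(1)$.

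The job has $k$ completions, so $k\le\sum_{j\le J}f_j$. Also $C\ge xn_0+h\sum_{j=1}^Jn_j$. Summation by parts turns these inequalities into

$$
\sum_{i=0}^Jz_i(1-g_{i+1})\ge1-o_P(1),\qquad \frac Ck\ge\sum_{i=0}^Jz_ib_i, \tag{F.3}
$$

where $b_i=x+h\sum_{j=1}^ig_j$.

For $i\le J$ we have $a_{i+1}\le D+h$ and $G_x(a_{i+1})\ge1-g_{i+1}$. Furthermore,

$$
\mathbb E[\min(V,a_{i+1})\mid X=x]\le b_i+h\le(1+h/x)\,b_i .
$$

The definition of $\phi$ therefore implies

$$
\theta(1+h/x)\,b_i\ge(\phi-D-h)^+(1-g_{i+1}).
$$

Multiply by $z_i$ and sum. Both sides above are bounded, so the negative parts of the $z_i$ cause an error of only $o_P(1)$. By (F.3), we get $\theta(1+h/x)C/k\ge\phi-D-h-o_P(1)$. On our event, it follows that

$$
0\le\phi-D-\theta C/k\le h+h\phi/x+o_P(1).
$$

The middle expression is at most $\phi$. Letting $k\to\infty$ and then $h\to0$ proves the lemma. ∎

Applying the lemma and (F.1) to feasible rules in (4.1) gives $\liminf_k\ell_k\ge\ell_\infty$.

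### F.3. Parts (i) and (ii)

Take a deadline $T$ that is feasible in (4.2), and $\gamma>0$ with $(1+\gamma)\lambda\mathbb E[\Gamma_X(T)]<1$. Use the Block rule

$$
r=\big\lceil(1+\gamma)k/G_X(T)\big\rceil ,
$$

whose width is $R=O(k)$. Given $(X,T)$, the number of $l\le r$ with $V_l\le T$ is binomial with mean at least $(1+\gamma)k$. So $\mathbb P(D>T)\to0$ by Chebyshev's inequality.

By (A.2), $\mathbb E[D^{1+\epsilon}]$ is bounded in $k$. Hence $\mathbb E[D;\,D>T]\to0$. Since $C\le\sum_{l\le r}\min(V_l,T)+RD\mathbf 1\{D>T\}$, we obtain

$$
\mathbb E[D]\le\mathbb E[T]+o(1),\qquad \mathbb E[C]/k\le(1+\gamma)\mathbb E[\Gamma_X(T)]+o(1).
$$

Thus $\limsup_k\ell_k\le\mathbb E[T]$, which proves (i). If $k_n\to\infty$ and $k_n=o(n)$, Lemma 3.2 applies to these rules and gives $\limsup\mathbb E[W]\le\mathbb E[T]$. A diagonal choice of deadlines proves (ii).

### F.4. Part (iii)

We first show that $\theta>0$. Otherwise, by (F.1), some feasible deadlines $T_j$ converge in $L^1$ to the left endpoint of the support of $G_X$. By continuity, $G_X(T_j)\to0$ in probability. Then $\Gamma_X(T_j)\ge X/G_X(T_j)\to\infty$ in probability, which contradicts feasibility.

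Now suppose that $k_n\ge\kappa n$ for some $\kappa>0$, so that $\Lambda\le\lambda/\kappa$. Take any stable policies with finite expected delays, and let $d=\mathbb E[(W-\phi_\theta(X))^+]$. By Lemma F.1, (2.1) and (F.1),

$$
d\le\mathbb E\big[W+\theta C/k-\phi_\theta(X)\big]+o(1)\le\mathbb E[W]-\ell_\infty-\theta p_0/\lambda+o(1).
$$

A job $j$ present at time $0$ satisfies either $t_j\le0<t_j+\phi_\theta(X_j)$ or $t_j+\phi_\theta(X_j)\le0<t_j+W_j$. The number of jobs satisfying the first condition is Poisson with mean $\Lambda\mathbb E[\phi_\theta(X)]$. The number satisfying the second has mean $\Lambda d$. Hence $p_0+\Lambda d\ge e^{-\Lambda\mathbb E[\phi_\theta(X)]}$, and so

$$
\mathbb E[W]-\ell_\infty+o(1)\ge d+\frac{\theta p_0}\lambda\ge\frac{\min(\kappa,\theta)}\lambda\,e^{-\lambda\mathbb E[\phi_\theta(X)]/\kappa}>0 .\qquad ∎
$$

## Appendix G. Proof of Theorem 4.3

### G.1. One task

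Fix the seed, the size $x$, and $\theta\ge0$. Write $\bar G=1-G_x$. As observed in [13], a rule is then a finite list of start times $(t_l)$, followed until some replica finishes. The conditional expectation of $D+\theta C$ is

$$
\int_0^\infty\big(1+\theta\,\#\{l:t_l\le u\}\big)\prod_l\bar G(u-t_l)\,du. \tag{G.1}
$$

Suppose that the last two distinct start times are $s<t$. Let $j$ replicas start at $t$, and let $i$ start earlier. Let $\Phi(u)$ be the product in (G.1) over the $i$ earlier replicas. It is log-concave and nonincreasing. Compared with omitting the last $j$ replicas, starting them at a time $t'\ge s$ changes (G.1) by

$$
\Delta(t')=\int_0^\infty\Phi(t'+y)\psi(y)\,dy,\qquad \psi(y)=\big(1+\theta(i+j)\big)\bar G(y)^j-(1+\theta i).
$$

If $\Delta(t)\ge0$, omit these replicas. Otherwise, let $y_0=\inf\{y\ge0:\psi(y)<0\}$. Then $\Phi(t+y_0)>0$, and we may define $\alpha=\Phi(s+y_0)/\Phi(t+y_0)\ge1$.

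By log-concavity, $\Phi(s+y)\le\alpha\Phi(t+y)$ for $y<y_0$, and the reverse inequality holds for $y>y_0$. Since $\psi$ is nonincreasing, it is nonnegative before $y_0$ and negative afterwards. Hence $\Delta(s)\le\alpha\Delta(t)\le\Delta(t)$, and we may move these replicas to time $s$.

Repeating this leaves one start time, which can be moved to $0$. No step increases (G.1). So the Block rule that chooses, for each $x$, the best $r$ up to the width of the original rule has no larger value of $\mathbb E[D+\theta C]$.

Problem (4.1) restricted to Block rules is convex and strictly feasible. Taking $\theta$ to be its Lagrange multiplier shows that its value is $\ell_1$. Now apply Lemma 3.2 to nearly optimal, strictly feasible Block rules, using $D\le V_1$. A diagonal argument proves (i).

### G.2. Two tasks

Let $X\equiv1$ and $S=\min(E,b)/\beta$, where $E$ is a standard exponential variable. After a change of time unit, $V=\beta+\min(E,b)$, which has increasing hazard rate. We first compute with $\beta=0$. Put $q=e^{-b}$ and $\theta=3/(4q)$, and let $b\to\infty$.

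If at least two replicas start at time $0$, the job ends by time $b$. Before $b$, completions occur at rate one per busy server. Thus $2-\mathbb E[C]$ is the expected number of completions still missing just before $b$.

The Block rule with $r=2$ has $\mathbb E[C]=2-2q$ and $\mathbb E[D]=3/2+o(1)$. For $r\ge3$, the expected number of missing completions is at most its value $2q^3+3q^2(1-q)$ for $r=3$. So $\mathbb E[C]\ge2-3q^2$. Uniformly over Block rules, we therefore have

$$
\mathbb E[D]+\theta(\mathbb E[C]-2)\ge-o(1).
$$

Let $\sigma$ be the following rule. Start two replicas. If the first completion occurs before $t_0=\log(4/3)$, start thirteen more at that moment. This happens with probability $7/16$, so

$$
\mathbb E_\sigma[D]\le\frac12+\frac9{16}+\frac7{16}\cdot\frac1{14}=\frac{35}{32}.
$$

With probability $2q(3/4-q)$, one original replica finishes in $(t_0,b)$ and the other lasts until $b$. In every other case with a missing completion, two replicas survive for at least $b-t_0$ time units, which has probability $O(q^2)$. Hence $\mathbb E_\sigma[C]=2-\frac32q+O(q^2)$, and

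$$
\mathbb E_\sigma[D]+\theta(\mathbb E_\sigma[C]-2)\le-\frac1{32}+o(1).
$$

For a large fixed $b$, there is thus $c>0$ such that

$$
\inf_{\text{Block rules}}\mathbb E[D+\theta C]>\mathbb E_\sigma[D+\theta C]+c,\qquad \mathbb E_\sigma[C]>2\,\mathbb E[V].
$$

Both inequalities persist for small $\beta>0$. Indeed, the delays and costs of Block rules increase with $\beta$, and those of $\sigma$ converge in expectation as $\beta\downarrow0$, by bounded convergence.

Fix such a $\beta$, and set $\lambda=2/\mathbb E_\sigma[C]$ in the new time unit. Then Assumption 4.1 holds and $\ell_2\le\mathbb E_\sigma[D]$. Under a stable Block policy, a typical job waits and is then served by a Block rule, with $\mathbb E[C]\le\mathbb E_\sigma[C]$ by (2.1). Consequently,

$$
\mathbb E[W]\ge\mathbb E_\sigma[D]+c\ge\ell_2+c .\qquad ∎
$$
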